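\documentclass[12pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\renewcommand{\le}{\leqslant}
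\renewcommand{\ge}{\geqslant}

\title{\LARGE The Price of an Unknown Noise Level for Estimation and Inference in Conditional Moment Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized estimators for conditional moment restrictions depend on two unknown quantities: a source parameter, and a noise level that bounds the estimation and approximation errors of the function classes. The discrepancy principle adapts to the first when the second is supplied. For source parameters up to one, we determine when it is possible to adapt to both. For general sieves, we characterize all rate exponents that one estimator can attain simultaneously. The known-noise rates are attainable over a family of models if and only if the family is totally ordered, and otherwise the loss is polynomial. We then show that a weak smoothness condition on the solution makes the strong error accessible to validation. The criterion uses dual certificates, and its oracle inequality needs no noise level, source condition, realizability, or closedness. Over Sobolev-type models in dimension $d$, it is minimax adaptive up to logarithms when the smoothness is at least $d/4$, and no estimator is adaptive over a range that extends below $d/4$. Finally, we find the boundary for root-$n$ inference on a linear functional. In particular, there are two models on each of which doubly robust estimation is asymptotically normal, while no estimator is root-$n$ consistent on both.
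\end{abstract}

\section{Introduction}

Nonparametric instrumental variable (IV) regression \citep{newey2003,hall2005} asks for a function $h_0$ satisfying
\begin{equation}\label{eq:cm}
\E[Y-h_0(X)\mid Z]=0,
\end{equation}
and often for a linear functional $\theta_0$ of that function. This is an ill-posed equation in which both the operator and the right-hand side must be estimated. Guarantees over general function classes involve two numbers. The source parameter $\beta$ describes how $h_0$ is aligned with the spectrum of the operator. The noise level $\delta$ bounds the error with which the classes resolve the moment restriction. For $\beta\le1$ and $\alpha=\beta/(1+\beta)$, \citet{bennett2023source} obtain an $L_2$ error of order $\delta^\alpha$ for $h_0$, and a remainder of order $\delta^{1+\alpha}$ for the doubly robust estimator of $\theta_0$.

\citet{tan2026} show that the discrepancy principle of \citet{morozov1966} attains these rates without knowing $\beta$. Their rule takes $\delta$ as an input, and they leave its calibration from data open. For a single class known to be correctly specified, $\delta$ is a critical radius, and such radii have empirical bounds \citep{bartlett2005}. In applications, however, the class must also be chosen. Then $\delta$ includes approximation error, depends on the regularity of $h_0$, and is no better known than $\beta$. We ask whether any procedure can adapt to both.

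In general none can. A small signal in $\E[Y\mid Z]$ may come from a large smooth component of $h_0$ for which the instrument is weak. It may also come from a small rough component for which the instrument is strong. If the rough component oscillates quickly enough, the data cannot separate these explanations. Through pairs of nearby observations, a sample of size $n$ detects oscillations on up to about $n^2$ cells. If $h_0$ has $s$ derivatives in dimension $d$, its part beyond that resolution has norm at most of order $n^{-2s/d}$. This is no larger than the sampling error $n^{-1/2}$ exactly when $s\ge d/4$. We turn these observations into matching upper and lower bounds.

We prove four results.
\begin{itemize}
\item We characterize the attainable rates (Theorem~\ref{thm:frontier}). Write $\delta=n^{-\nu}$. One estimator attains the exponent $\rho(\nu,\alpha)$ on every model in a family if and only if $\min\{\rho(\nu,\alpha),\rho(\nu',\alpha')\}\le\nu\alpha'$ for every pair of models. This holds for every sieve that approximates a few elementary functions.
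\item We give a validation rule for the strong error (Theorem~\ref{thm:oracle}). It assumes bounded densities and $d/4$ derivatives of $h_0$. It applies to arbitrary candidates, so it needs no guarantee on the optimizer that produced them.
\item We show that $d/4$ is the exact threshold for minimax adaptation over Sobolev-type models (Theorem~\ref{thm:threshold}). An estimator that adapts above the threshold has no polynomial rate on any model below it.
\item We find the boundary for inference (Theorem~\ref{thm:inference}). Given only a conservative bound $\bar\delta\ge\delta$, the remainder of the doubly robust estimator can be reduced from $\bar\delta^{1+\alpha}$ to $\delta\bar\delta^\alpha$. Over general sieves, no further polynomial reduction is possible without a loss at noise level $\bar\delta$.
\end{itemize}

Section~\ref{sec:pre} describes the model and the known-noise benchmark. Section~\ref{sec:main} states the results, and the appendices prove them.

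\subsection{Related Work}

\paragraph{Adaptive estimation in IV models.}
\citet{hall2005} and \citet{chen2011} derive the classical minimax rates. Data-driven sieve estimators are studied by \citet{johannes2011}, \citet{horowitz2014}, and \citet{chen2025}. Their link or stability conditions ensure that the operator damps the part of $h_0$ omitted by the sieve, which excludes the second explanation above. Our models impose no such condition. Those procedures are simpler to compute than ours, and they cover cases that we do not, including the sup norm and $\beta>1$.

\paragraph{General function classes and validation.}
Adversarial estimators are analyzed by \citet{dikkala2020}, \citet{bennett2023source}, and \citet{tan2026}. Hyperparameter selection in \citet{li2024} and \citet{ghassami2025} validates a projected loss, and the latter paper quantifies a possible loss of rate. We validate the strong error itself. The representation $h_0=\T^*q$ is central to the Lagrangian estimator of \citet{bennett2023minimax}. For known operators, \citet{chen2015} aggregate regularized solutions by estimating their inner products with the truth. Our criterion combines these ideas with a statistic that controls the error in the representation when the operator is unknown.

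\paragraph{Regularization without a noise level.}
\citet{bakushinskii1984} showed that rules ignoring the noise level cannot converge in the worst case for deterministic ill-posed problems. Restrictions on the noise \citep{kindermann2008} or repeated measurements \citep{harrach2020} remove that obstruction. Our lower bounds show that, at the level of rates, it persists for IV regression with independent observations. The pairwise form of our answer is in the spirit of the between-class modulus of \citet{cai2005}.

\paragraph{Inference and technical antecedents.}
We use the doubly robust representation and remainder bounds of \citet{bennett2023source}. \citet{graham2026} study a different obstacle to inference, the local irregularity of the target. Quadratic $U$-statistics, random-sign mixtures, and the exponent $d/4$ are familiar from functional estimation \citep{bickel1988,robins2009}. Here they govern adaptation for the function itself. We also use medians of $U$-statistics \citep{joly2016} and the comparison method of \citet{lepskii1991}.

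\section{Preliminaries}\label{sec:pre}

\textbf{Problem formulation.}
We observe two independent samples, each consisting of $n$ independent copies of $(X,Z,Y)$, with $X,Z\in[0,1]^d$. Let $\T h=\E[h(X)\mid Z=\cdot]$, with adjoint $\T^*q=\E[q(Z)\mid X=\cdot]$. We assume that \eqref{eq:cm} has a solution and let $h_0$ be the one of minimum norm. The strong error of $h$ is $\|h-h_0\|$ and its weak error is $\|\T(h-h_0)\|$, where norms are in $L_2$ of the relevant marginal law. Fix $B\ge2$.

\begin{assumption}[Boundedness]\label{asp:bdd}
We have $|Y|\le B$ and $|h_0|\le B$. The marginal densities of $X$ and $Z$ lie in $[1/B,B]$, and the conditional density of $X$ given $Z$ is at most $B$.
\end{assumption}

\begin{assumption}[Source condition]\label{asp:source}
For some $\beta\in(0,1]$, $h_0=(\T^*\T)^{\beta/2}w_0$ with $\|w_0\|\le B$. We call $\alpha=\beta/(1+\beta)\in(0,1/2]$ the source exponent.
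\end{assumption}

Since $\|\T\|\le1$, this condition implies the same condition for every smaller $\beta$.

\textbf{Sieves and noise levels.}
For each $n$, a \emph{sieve} consists of hypothesis classes $\cH_\delta$ and critic classes $\cF_\delta$, $0<\delta\le1$, that increase with $\delta$. Each class has at most $e^{n\delta^2}/n$ members and may be empty. Hypotheses are functions of $X$ bounded by $B$, and critics are functions of $Z$ bounded by $2B$. Fine nets of neural networks or sparse models of increasing size are examples. The index $\delta$ plays the role of the critical radius.

\begin{definition}[Valid noise level]\label{def:valid}
The level $\delta$ is \emph{valid} for a law if
\[
\dist(h_0,\cH_\delta)\le\delta,
\qquad
\dist(\T(h_0-h),\cF_\delta)\le\delta\quad\text{for every hypothesis $h$ in the sieve}.
\]
\end{definition}

These are approximate forms of realizability and closedness. Every level above a valid one is valid.

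Let $\mu$ be Lebesgue measure on $[0,1]^d$. Let $(\phi_i)_{i\ge1}$ be the tensor cosine basis of $L_2(\mu)$, ordered by Laplace eigenvalue, with $\phi_1=1$ and $\phi_2(x)=\sqrt2\cos(\pi x_1)$. We call a sieve \emph{rich} if the following holds for every $\nu\in(0,1/2)$ and all large $n$, at $\delta=n^{-\nu}$: within $\delta/2$ in $L_2(\mu)$, the class $\cH_\delta$ approximates each $c\phi_2$ with $0\le c\le1$, and $\cF_\delta$ approximates each function in $\operatorname{span}(\phi_1,\phi_2)$ bounded by $2B$.

The \emph{cosine sieve} is one example. Its classes consist of the sums $\sum_{i\le k}c_i\phi_i$ with $c_i\in n^{-2}\mathbb Z\cap[-2B,2B]$, clipped at $\pm B$ and $\pm2B$, respectively. Here $k=\lfloor n\delta^2/\log(5Bn^3)\rfloor$, and the classes are empty when $k=0$.

\textbf{The discrepancy principle.}
On the first sample, define
\[
L_n^\delta(h)=\max_{f\in\cF_\delta}\E_n\bigl[2\{Y-h(X)\}f(Z)-f(Z)^2\bigr],
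\qquad
\cC_\delta=\{h\in\cH_\delta:L_n^\delta(h)\le C_0\delta^2\},
\]
where $C_0$ is a sufficiently large constant depending on $B$. Let $\hat h_\delta$ minimize $\E_n[h(X)^2]$ over $\cC_\delta$. This is the constrained form of the discrepancy principle. The next result restates the rates of \citet{tan2026} in our setting; we include a proof to cover approximation error.

\begin{proposition}[Known noise level]\label{prop:dp}
Suppose that Assumptions~\ref{asp:bdd} and~\ref{asp:source} hold and that $\delta$ is valid. With probability at least $1-4/n$, the set $\cC_\delta$ contains every $h\in\cH_\delta$ with $\|h-h_0\|\le\delta$, and
\[
\max_{h\in\cC_\delta}\|\T(h-h_0)\|\le C\delta,
\qquad
\|\hat h_\delta-h_0\|\le C\delta^\alpha.
\]
\end{proposition}

\textbf{Notation.}
We write $\E_n$ for an empirical average and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. Under Assumption~\ref{asp:bdd}, $\|\cdot\|$ and $\|\cdot\|_\mu$ differ by at most a factor $\sqrt B$. The projection in $L_2(\mu)$ onto $\phi_1,\ldots,\phi_k$ is $\Pi_k$. Constants $C,c>0$ depend only on $B$ and $d$, and on the smoothness indices where these appear. We take $n\ge\max\{3,B\}$. A procedure that must choose from an empty set returns zero. Our lower bounds apply to all estimators based on the $2n$ observations.

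\section{Adaptive Regularization with an Unknown Noise Level}\label{sec:main}

We first determine what is attainable from the assumptions of Proposition~\ref{prop:dp} alone. We then add a smoothness condition that permits full adaptation, show that its exponent is sharp, and turn to inference.

\subsection{Attainable Rates for General Sieves}\label{sec:frontier}

Let $\cM_n(\nu,\alpha)$ be the set of laws that satisfy Assumptions~\ref{asp:bdd} and~\ref{asp:source} with source exponent $\alpha$, and for which $n^{-\nu}$ is valid. Fix any nonempty $\cI\subset(0,1/2)\times(0,1/2]$. We call $\rho:\cI\to[0,\infty)$ \emph{attainable} if one sequence of estimators satisfies
\[
\sup_{P\in\cM_n(\nu,\alpha)}P\bigl(\|\hat h-h_0\|>n^{-\rho(\nu,\alpha)+\varepsilon}\bigr)\longrightarrow0
\qquad\text{for all }(\nu,\alpha)\in\cI\text{ and }\varepsilon>0.
\]
When $\nu$ is known, Proposition~\ref{prop:dp} gives the exponent $\nu\alpha$.

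\begin{theorem}[Attainable exponents]\label{thm:frontier}
For every rich sieve, $\rho$ is attainable if and only if
\begin{equation}\label{eq:frontier}
\min\{\rho(\nu,\alpha),\rho(\nu',\alpha')\}\le\nu\alpha'
\qquad\text{for all }(\nu,\alpha),(\nu',\alpha')\in\cI.
\end{equation}
In particular, $\rho(\nu,\alpha)=\nu\alpha$ is attainable if and only if $\cI$ is totally ordered coordinatewise.
\end{theorem}

On at least one of any two models, an estimator must therefore accept the rate given by the larger noise level and the smaller source exponent. For example, the models $(0.1,1/2)$ and $(0.4,1/8)$ each allow the exponent $1/20$, but the best exponent common to both is $1/80$. The discrepancy principle corresponds to a totally ordered family in which $\nu$ is fixed. Its dependence on $\nu$ is shared by every method. If an estimator attains $\nu'\alpha'$ for one $\nu'$ and all $\alpha'$, then letting $\alpha'\downarrow0$ in \eqref{eq:frontier} gives $\rho(\nu,\alpha)=0$ for every $\nu<\nu'$.

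The proof is in Appendix~\ref{app:frontier}. The lower bound also holds when the operator is required to be injective (Remark~\ref{rem:injective}), so it is not caused by a lack of identification.

\subsection{Dual Validation for Conditional Moment Problems}\label{sec:validation}

The following condition limits how much of $h_0$ can lie at frequencies that the sample cannot detect.

\begin{assumption}[Minimal smoothness]\label{asp:tail}
For every $k\ge1$, $\|h_0-\Pi_kh_0\|_\mu\le Bk^{-1/4}$.
\end{assumption}

This corresponds to $d/4$ derivatives in $L_2$ and allows discontinuous functions. It does not specify the noise level or the rate. Our criterion starts from a consequence of \eqref{eq:cm}: for any $h$ and $q$,
\begin{equation}\label{eq:identity}
\|h-h_0\|^2-\|h_0\|^2=\E\bigl[h(X)^2-2Yq(Z)\bigr]+2\langle\T^*q-h,h_0\rangle.
\end{equation}
If $\T^*q=h$, the squared strong error is an ordinary expectation, up to a constant common to all candidates. We call $q$ a \emph{certificate} for $h$. Since a proposed certificate may be inaccurate, we control the last term of \eqref{eq:identity} from the data.

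For a block $I$ of $N$ observations and a scale $1\le v<\sqrt N$, set
\[
k=\lceil N/v^2\rceil,\qquad
\gamma_i=\min\{1,\sqrt{k/i}\},\qquad
G(x,x')=\sum_{i\le N^2}\gamma_i\phi_i(x)\phi_i(x').
\]
With $U_l=q(Z_l)-h(X_l)$, define
\begin{equation}\label{eq:stat}
\begin{aligned}
D_I(h,q;v)={}&\frac1N\sum_{l\in I}\bigl\{h(X_l)^2-2Y_lq(Z_l)+2U_l\,\Pi_kh(X_l)\bigr\}\\
&+\frac{4B}{N(N-1)}\sum_{l,l'\in I,\ l\ne l'}U_lU_{l'}G(X_l,X_{l'}).
\end{aligned}
\end{equation}
The term with $\Pi_kh$ estimates the inner product in \eqref{eq:identity} to first order. The $U$-statistic covers the remaining error.

\begin{algorithm}[H]
\caption{Dual Validation}\label{alg:dv}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Finitely many pairs $(h_j,q_j)$ with $|h_j|\le B$ and $q_j$ bounded.
\STATE \textbf{Input:} Weights $\pi_j>0$ with $\sum_j\pi_j\le1$, and a level $\xi\in(0,1)$.
\FOR{each $j$}
\STATE Let $L_j$ be the smallest odd integer with $L_j\ge8\log\{3/(\xi\pi_j)\}$.
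\STATE Set $\delta_j=\sqrt{L_j/n}$ and $N_j=\lfloor n/L_j\rfloor$.
\STATE On the first sample, set $v_j^2=1+2\E_n[q_j(Z)^2]+\delta_j^2\|q_j\|_\infty^2$. Discard $j$ if $v_j^2\ge N_j$.
\STATE Otherwise, let $D_j$ be the median of $D_I(h_j,q_j;v_j)$ over $L_j$ disjoint blocks of size $N_j$ in the second sample, and set $A_j=160B^4(1+2\log N_j)v_j/\sqrt{N_j}$.
\ENDFOR
\STATE \textbf{Output:} The retained $h_j$ that minimizes $D_j+A_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Oracle guarantee for dual validation]\label{thm:oracle}
Suppose that Assumptions~\ref{asp:bdd} and~\ref{asp:tail} hold and that the inputs are independent of both samples. With probability at least $1-\xi$, the output of Algorithm~\ref{alg:dv} satisfies, for every $j$,
\[
\|\hat h-h_0\|^2\le3\|h_j-h_0\|^2+16B^2\|\T^*q_j-h_j\|^2
+CB^4\log n\,\bigl\{\delta_j(1+\|q_j\|)+\delta_j^2\|q_j\|_\infty\bigr\},
\]
where $C$ is an absolute constant.
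\end{theorem}

The numbers $\delta_j$ depend only on $n$, $\xi$, and the weights. The dependence on $B$ is polynomial, so an unknown fixed $B$ can be replaced by $\log n$ at a logarithmic cost for large $n$.

\begin{remark}[Critics as certificates]
At the population Tikhonov solution $h_\lambda$, the optimal critic is $f_\lambda=\T(h_0-h_\lambda)$, and the normal equation reads $\T^*(f_\lambda/\lambda)=h_\lambda$. Each adversarial fit therefore proposes a pair $(\hat h_\lambda,\hat f_\lambda/\lambda)$. Theorem~\ref{thm:oracle} applies to any list of such pairs fitted on separate data, across penalties, architectures, and optimizer iterates. It competes with the best pair in the list. It does not assert that a particular optimizer returns a good pair.
\end{remark}

We next build a list that provably contains a good pair. Let $J=\lceil\log_2n\rceil$. For each $\delta\in\{1,1/2,1/4,\ldots\}$, give weight $e^{-(J+1)n\delta^2}$ to each pair
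\begin{equation}\label{eq:list}
h\in\cH_\delta,\qquad
q=2^l\sum_{i=0}^{J-1}2^{-i}f_i,\qquad f_i\in\cF_\delta,\quad l\in\{0,\ldots,2J\}.
\end{equation}
We measure the quality of the critics by
\[
\eta_\delta=\sup_{\|u\|\le1}\dist(\T u,\cF_\delta).
\]
This is the closedness error taken over the whole unit ball. It is small, for example, when the conditional density of $X$ given $Z=z$ is smooth in $z$.

\begin{corollary}[Adaptation over general sieves]\label{cor:sieve}
Suppose that Assumptions~\ref{asp:bdd}, \ref{asp:source}, and~\ref{asp:tail} hold. Run Algorithm~\ref{alg:dv} on the list \eqref{eq:list} with $\xi=1/n$. With probability at least $1-1/n$,
\[
\|\hat h-h_0\|\le C\log n\,\inf_{0<\delta\le1}\bigl\{\dist(h_0,\cH_\delta)+\eta_\delta^\beta+\delta^\alpha\bigr\}.
\]
\end{corollary}

In particular, the error is $O(\delta^\alpha\log n)$ for every valid $\delta$ with $\eta_\delta\le\delta$, although the rule uses neither $\delta$ nor $\beta$. The bound can also be polynomially smaller than the known-noise benchmark. Proposition~\ref{prop:dp} raises the approximation error of $h_0$ to the power $\alpha$, whereas here it enters linearly.

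\subsection{The Threshold for Minimax Adaptation}\label{sec:threshold}

For $0<s\le t$ with $t\ge d/2$, let $\cW(s,t)$ be the set of laws that satisfy Assumptions~\ref{asp:bdd} and~\ref{asp:source} with $\beta=s/t$, and for which
\begin{equation}\label{eq:sobolev}
\|h_0-\Pi_kh_0\|_\mu\le Bk^{-s/d},
\qquad
\sup_{\|u\|\le1}\|\T u-\Pi_k\T u\|_\mu\le Bk^{-t/d},
\qquad k\ge1.
\end{equation}
The standard example has a solution of smoothness $s$ and an operator that is diagonal in the cosine basis, with singular values of order $k^{-t/d}$. The model does not require known singular functions or any smoothness of the density in $x$. Write $\epsilon_n(s,t)=n^{-s/(2s+2t+d)}$ for the classical rate.

\begin{theorem}[Adaptation threshold]\label{thm:threshold}\leavevmode
\begin{enumerate}
\item[(i)] For every $(s,t)$ and all large $n$, $\inf_{\hat h}\sup_{P\in\cW(s,t)}P\{\|\hat h-h_0\|\ge c\,\epsilon_n(s,t)\}\ge c$.
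\item[(ii)] The estimator of Corollary~\ref{cor:sieve} with the cosine sieve satisfies, for every $(s,t)$ with $s\ge d/4$,
\[
\sup_{P\in\cW(s,t)}P\bigl\{\|\hat h-h_0\|>C(\log n)^{5/4}\epsilon_n(s,t)\bigr\}\le1/n.
\]
\item[(iii)] Let $s_0<d/4$ and fix any admissible $t_0$. Some estimator converges at a polynomial rate uniformly on $\cW(s_0,t_0)$. Suppose, however, that for one $s\ge d/4$, an estimator $\hat h$ has error $O_p(n^\varepsilon\epsilon_n(s,t))$ uniformly on $\cW(s,t)$, for every $t$ and $\varepsilon>0$. Then
\[
\sup_{P\in\cW(s_0,t_0)}P\bigl(\|\hat h-h_0\|>n^{-\varepsilon}\bigr)\longrightarrow1
\qquad\text{for every }\varepsilon>0.
\]
\end{enumerate}
Consequently, one estimator is minimax up to factors $n^{o(1)}$ on all $\cW(s,t)$ with $s\ge s_0$ if and only if $s_0\ge d/4$.
\end{theorem}

Part (i) is the bound of \citet{hall2005} and \citet{chen2011}, which we verify under our boundedness conditions. In part (iii), no model is misspecified. Each law lies exactly in one of the smoothness classes, and the loss comes from not knowing which.

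\subsection{Application to Doubly Robust Estimation}\label{sec:inference}

We return to general sieves and drop Assumption~\ref{asp:tail}. Each observation now includes a variable $\tilde Y$ with $|\tilde Y|\le B$, and the target is $\theta_0=\E[\tilde Yh_0(X)]$. The dual problem is $\E[\tilde Y-q_0(Z)\mid X]=0$. We assume that it has a minimum-norm solution $q_0$, with $|q_0|\le B$. It has its own sieve, with hypothesis classes $\cQ_\delta$, and the definitions of Section~\ref{sec:pre} apply with $X$ and $Z$ exchanged. The doubly robust score and the influence function are
\[
S(h,q)=\tilde Yh(X)+Yq(Z)-h(X)q(Z),\qquad \psi_0=S(h_0,q_0)-\theta_0.
\]
For $0<\alpha_0\le\alpha\le1/2$, let $\cN_n(\nu,\alpha,\alpha_0)$ be the set of laws satisfying Assumption~\ref{asp:bdd} such that $n^{-\nu}$ is valid for both problems, one of $h_0,q_0$ has source exponent $\alpha$, and the other has source exponent $\alpha_0$. When $\nu$ is known, the condition of \citet{tan2026} for asymptotic normality is $\nu+\nu\alpha>1/2$.

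Our estimator receives only a conservative level $\bar\delta$. On the first sample, compute $\cC_\delta$ over the grid $\Delta=\{2^{-i}\bar\delta:i\ge0\}\cap[n^{-1/2},1]$, and set
\[
\bar h=\hat h_{\bar\delta},\qquad
\widehat\cH=\{h\in\cC_{\bar\delta}:\|h-\bar h\|_\mu\le1/\log n\}.
\]
Intersect $\widehat\cH$ successively with the sets $\cC_\delta$, in decreasing order of $\delta$. Let $\tilde h$ be a member of the last nonempty intersection. For $h\in\widehat\cH$, let $\delta(h)$ be the smallest $\delta\in\Delta$ with $h\in\cH_\delta$, and put
\[
\pen(h)=C_1\delta(h)\{\|h-\bar h\|_\mu+\delta(h)\},
\]
where $C_1$ is a sufficiently large constant depending on $B$. Define $\bar q$, $\widehat\cQ$, $\tilde q$, and $\pen(q)$ in the same way.

Let $S_n$ be the average of $S$ over the second sample. The estimate $\hat\theta_1=S_n(\bar h,\tilde q)$ is accurate when $h_0$ has the larger source exponent, and $\hat\theta_2=S_n(\tilde h,\bar q)$ is accurate when $q_0$ does. To choose between them, compute
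\begin{align*}
\Gamma_1&=\min_{h\in\widehat\cH}\max_{q\in\widehat\cQ}\bigl\{|S_n(h,q)-\hat\theta_1|+\pen(h)-\pen(q)\bigr\},\\
\Gamma_2&=\min_{q\in\widehat\cQ}\max_{h\in\widehat\cH}\bigl\{|S_n(h,q)-\hat\theta_2|+\pen(q)-\pen(h)\bigr\}.
\end{align*}
Return $\hat\theta=\hat\theta_1$ if $\Gamma_1\le\Gamma_2$, and $\hat\theta=\hat\theta_2$ otherwise. The value $\Gamma_1$ is small when some hypothesis with a small penalty keeps the score near $\hat\theta_1$ for all $q$. By double robustness, $h_0$ keeps the population score at $\theta_0$ for all $q$.

\begin{theorem}[Inference with an unknown noise level]\label{thm:inference}
Let $0<\nu_0\le\nu<1/2$ and $0<\alpha_0\le\alpha\le1/2$.
\begin{enumerate}
\item[(i)] For any sieves, the estimator with $\bar\delta=n^{-\nu_0}$ satisfies, uniformly on $\cN_n(\nu,\alpha,\alpha_0)$,
\[
\hat\theta-\theta_0=\E_n[\psi_0]+O_p\bigl(n^{-\nu-\nu_0\alpha}\bigr)+o_p(n^{-1/2}),
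\]
where the average is over the second sample.
\item[(ii)] There are sieves, not depending on these exponents, with the following property. For every estimator and all large $n$, some $P\in\cN_n(\nu,\alpha,\alpha_0)\cup\cN_n(\nu_0,1/2,\alpha_0)$ satisfies
\[
P\bigl(|\hat\theta-\theta_0|\ge c\,n^{-\nu-\nu_0\alpha-\alpha_0}\bigr)\ge1/3.
\]
\end{enumerate}
\end{theorem}

Consider a family $\cI$ of pairs $(\nu,\alpha)$ whose smallest noise exponent is $\nu_0$, with $\alpha_0>0$ arbitrary. The boundary for root-$n$ inference over general sieves is then
\[
\nu+\nu_0\alpha=1/2.
\]
If $\nu+\nu_0\alpha>1/2$ throughout $\cI$, part (i) gives asymptotic normality on every model, provided that $\E[\psi_0^2]$ is bounded away from zero. If $\nu+\nu_0\alpha<1/2$ at one point, part (ii) with small $\alpha_0$ rules out root-$n$ consistency over the family. For example, $(0.41,1/4)$ and $(0.34,1/2)$ each satisfy the known-noise condition. Since $0.41+0.34/4<1/2$, no estimator is root-$n$ consistent on both.

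\section{Conclusion}

The noise level required by the discrepancy principle carries information that the data cannot supply in general. We have determined the resulting loss for estimation and the resulting boundary for root-$n$ inference. For estimation, $d/4$ derivatives of the solution are enough to remove the loss when the critics approximate the range of the operator, and fewer are not.

Several limitations remain. The rate results cover $\beta\le1$, and Assumption~\ref{asp:bdd} excludes covariates shared by $X$ and $Z$. The lower bounds concern uniform guarantees over each model. Dual validation takes polynomial time per candidate, given its cosine coefficients, but the list \eqref{eq:list} is exponentially long. A polynomial-time estimator with the guarantee of Theorem~\ref{thm:threshold}(ii), and the necessity of its logarithmic factor, are open.

\newpage
\appendix

\section{Proofs of Sections~\ref{sec:pre} and~\ref{sec:frontier}}\label{app:frontier}

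We use two standard tools. First, if $|\zeta|\le M$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bernstein}
|(\E_n-\E)\zeta|\le\|\zeta\|\sqrt{2x/n}+Mx/n.
\end{equation}
Second, spectral interpolation gives $\|(\T^*\T)^{\beta/2}u\|\le\|\T u\|^\beta\|u\|^{1-\beta}$ for $0\le\beta\le1$. If $h=\T^*q$, the polar decomposition gives $h=(\T^*\T)^{1/2}u$ with $\|u\|\le\|q\|$. Taking $w=(\T^*\T)^{(1-\beta)/2}u$ shows that
\begin{equation}\label{eq:interp}
h=\T^*q\quad\Longrightarrow\quad h=(\T^*\T)^{\beta/2}w,\qquad\|w\|\le\|h\|^{1-\beta}\|q\|^\beta.
\end{equation}
Such an $h$ is orthogonal to $\ker\T$, so it has minimum norm whenever it is a solution.

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
Write $f_h=\T(h_0-h)$. The variable $\zeta=2(Y-h)f-f^2$ satisfies $|\zeta|\le6B|f|$ and $\E\zeta=\|f_h\|^2-\|f-f_h\|^2$. Apply \eqref{eq:bernstein} with $x=2n\delta^2$ and a union bound. With probability at least $1-4/n$, for all $h\in\cH_\delta$ and $f\in\cF_\delta$,
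\[
|(\E_n-\E)\zeta|\le\tfrac14\|f\|^2+C\delta^2,\qquad|(\E_n-\E)h^2|\le C\delta.
\]
Maximizing the resulting quadratic in $f$ bounds $L_n^\delta(h)$ from above. Choosing $f$ within $\delta$ of $f_h$ bounds it from below. Thus
\[
\tfrac12\|f_h\|^2-C\delta^2\le L_n^\delta(h)\le\tfrac43\|f_h\|^2+C\delta^2.
\]
For $C_0\ge C+4/3$, this proves both claims about $\cC_\delta$.

Let $e=\hat h_\delta-h_0$. Comparison with a member of $\cC_\delta$ within $\delta$ of $h_0$ gives $\|\hat h_\delta\|^2\le\|h_0\|^2+C\delta$. By the source condition and interpolation,
\[
\|e\|^2=\|\hat h_\delta\|^2-\|h_0\|^2-2\langle h_0,e\rangle\le C\delta+C\delta^\beta\|e\|^{1-\beta}.
\]
Hence $\|e\|\le C(\delta^{1/2}+\delta^\alpha)$, and $\alpha\le1/2$. The argument does not use the density bounds, so it also applies to the dual problem.
\end{proof}

For the lower bounds, fix a nonzero smooth function $b$ with compact support in $(0,1)^d$, integral zero, and $|b|\le1/4$. Let $K$ be a power of $2^d$, and divide $[0,1]^d$ into $K$ equal cubes. Let $b_i$ be the copy of $b$ rescaled to cube $i$, with its height unchanged. For $\omega\in\{-1,1\}^K$, put $b_\omega=\sum_i\omega_ib_i$, so that $\|b_\omega\|_\mu=\|b\|_\mu$. For every $s>0$ and $u\in\operatorname{span}(b_1,\ldots,b_K)$,
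\begin{equation}\label{eq:bump}
\|u-\Pi_ku\|_\mu\le C(K/k)^{s/d}\|u\|_\mu,\qquad k\ge1.
\end{equation}
This is immediate for $k\le K$. For $k>K$, take an integer $l\ge s/2$. The $l$th power of the Laplacian applied to $u$ has norm at most $CK^{2l/d}\|u\|_\mu$, and the eigenvalues after index $k$ are at least $ck^{2/d}$. Integration by parts has no boundary terms, so the left side of \eqref{eq:bump} is at most $C(K/k)^{2l/d}\|u\|_\mu$.

\begin{lemma}[Two explanations of one reduced form]\label{lem:hidden}
Fix $\alpha\in(0,1/2]$, and let $\kappa>0$ be sufficiently small. There are laws $P_0$ and $P_\omega$, $\omega\in\{-1,1\}^K$, that satisfy Assumption~\ref{asp:bdd}, have uniform marginals for $X$ and $Z$, and have operators with range $\operatorname{span}(\phi_1,\phi_2)$. They have the following properties.
\begin{enumerate}
\item[(a)] Under $P_0$, $h_0=\kappa^\alpha\phi_2$, with source exponent $\alpha$.
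\item[(b)] Under $P_\omega$, $h_0$ has source exponent $1/2$, $\|h_0\|\le C\kappa$, and $\|h_0-\Pi_kh_0\|\le C\kappa(K/k)^{s/d}$ for all $s>0$ and $k\ge1$.
\item[(c)] Every estimator satisfies
\[
P_0\bigl(\|\hat h-h_0\|\ge\kappa^\alpha/3\bigr)+\max_\omega P_\omega\bigl(\|\hat h-h_0\|\ge\kappa^\alpha/3\bigr)\ge1-2n^2/K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\sigma=\kappa^{1-\alpha}$, $g_0=\sigma\phi_2$, and $g_\omega=\sigma\phi_2+b_\omega$. For each such $g$, give $(X,Z,Y)$ the density
\[
1+\phi_2(z)\{g(x)+\kappa y\}
\]
with respect to the uniform law on $[0,1]^{2d}\times\{-1,1\}$. For small $\kappa$, it lies in $[1/2,3/2]$. Both marginals are uniform, $\E[Y\mid Z]=\kappa\phi_2$, and $\T u=\langle1,u\rangle+\langle g,u\rangle\phi_2$. Therefore
\[
h_0=\frac{\kappa g}{\|g\|^2}=\T^*\Bigl(\frac{\kappa\phi_2}{\|g\|^2}\Bigr).
\]
By \eqref{eq:interp}, the source condition with parameter $\beta$ holds with $\|w_0\|\le\kappa/\|g\|^{1+\beta}$. For $g_0$ and $\beta=\alpha/(1-\alpha)$, this bound equals one, which proves (a). For small $\kappa$ we have $\|g_\omega\|\ge\|b\|_\mu/2$, and (b) follows from \eqref{eq:bump}. In both cases $|h_0|\le B$.

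Let $\bar P$ be the law of the data under $P_\omega$, averaged over uniform $\omega$. If the $2n$ regressors lie in distinct cubes, each sign appears at most once in the likelihood. On that event, the densities under $\bar P$ and $P_0$ agree. Its complement has probability at most $2n^2/K$, which therefore bounds the total variation distance. Under $P_0$, the event $\|\hat h\|<\kappa^\alpha/2$ forces an error of at least $\kappa^\alpha/2$. Under $P_\omega$, its complement forces an error of at least $\kappa^\alpha/2-C\kappa\ge\kappa^\alpha/3$. This proves (c).
\end{proof}

\begin{remark}[Injective operators]\label{rem:injective}
Add $e^{-n}\sum_{i\ge2}e^{-i}\phi_i(x)\phi_{i+1}(z)$ to the density, keep $h_0$, and replace $\kappa y\phi_2(z)$ by $y\,\T h_0(z)$ for the new operator. This operator is injective and still satisfies $\T^*\phi_2=g$, so (a) and (b) are unchanged. The law of the data moves by $O(ne^{-n})$ in total variation, and $\|\T u-\Pi_k\T u\|\le e^{-n-k}\|u\|$ for $k\ge2$. Both applications of the lemma below therefore hold with injective operators.
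\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Necessity.} Fix $(\nu,\alpha),(\nu',\alpha')\in\cI$. Apply Lemma~\ref{lem:hidden} with exponent $\alpha'$, $K\ge n^3$, and $\kappa=cn^{-\nu}$. Take $c$ so small that $\|h_0\|\le n^{-\nu}/2$ under $P_\omega$. For large $n$, richness gives $P_0\in\cM_n(\nu',\alpha')$ and $P_\omega\in\cM_n(\nu,\alpha)$. If both attained exponents exceeded $\nu\alpha'$, both probabilities in (c) would tend to zero. This is a contradiction.

\emph{Sufficiency.} Suppose that \eqref{eq:frontier} holds, so that $\rho\le1/4$. For each integer $i\ge0$ for which the following set is nonempty, put
\[
\nu_i=\inf\{\nu':(\nu',\alpha')\in\cI,\ \rho(\nu',\alpha')\ge i/\log n\}.
\]
There are $O(\log n)$ such integers. Let $\hat h^{(i)}$ be the discrepancy estimator at level $n^{-\nu_i}$.

Fix $P\in\cM_n(\nu,\alpha)$ and let $i^*=\lfloor\rho(\nu,\alpha)\log n\rfloor$. For $i\le i^*$ we have $\nu_i\le\nu$, so $n^{-\nu_i}$ is valid. By \eqref{eq:frontier}, every point in the definition of $\nu_i$ satisfies $\nu'\alpha\ge i/\log n$. Hence $\nu_i\alpha\ge i/\log n$. Proposition~\ref{prop:dp} gives, with probability $1-O(n^{-1}\log n)$,
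\[
\|\hat h^{(i)}-h_0\|_\mu\le C_2e^{-i},\qquad0\le i\le i^*,
\]
where $C_2$ depends only on $B$.

Return $\hat h^{(i)}$ for the largest $i$ such that $\|\hat h^{(i)}-\hat h^{(j)}\|_\mu\le2C_2e^{-j}$ for all $j\le i$. On the event above, $i^*$ passes this test, so the selected index is at least $i^*$. Comparison with $\hat h^{(i^*)}$ bounds the error in $L_2(\mu)$ by $3C_2e^{-i^*}\le Cn^{-\rho(\nu,\alpha)}$.

Finally, comparable points satisfy $\min\{\nu\alpha,\nu'\alpha'\}\le\nu\alpha'$. Incomparable points can be labeled so that $\nu<\nu'$ and $\alpha'<\alpha$, and then this inequality fails.
\end{proof}

\section{Proofs of Section~\ref{sec:validation}}

\begin{lemma}[One block]\label{lem:block}
Suppose that Assumptions~\ref{asp:bdd} and~\ref{asp:tail} hold. Fix $h,q,v$ with $|h|\le B$ and $1+\|q\|^2\le v^2<N$, and let $A=160B^4(1+2\log N)v/\sqrt N$. With probability at least $3/4$,
\begin{equation}\label{eq:sandwich}
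\tfrac12\|h-h_0\|^2\le D_I(h,q;v)+A+\|h_0\|^2\le\tfrac32\|h-h_0\|^2+8B^2\|\T^*q-h\|^2+2A.
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell=1+2\log N$, $r=v/\sqrt N$, $U=q(Z)-h(X)$, and $g=\E[U\mid X]=\T^*q-h$. Set
\[
c_i=\E[U\phi_i(X)],\qquad Q=\sum_{i\le N^2}\gamma_ic_i^2.
\]
The $c_i$ are the coefficients of the product of $g$ and the density of $X$, so Bessel's inequality gives $Q\le B\|g\|^2$. The density bounds also give, for every $\varphi\in L_2(\mu)$,
\begin{equation}\label{eq:moment}
\E[U^2\varphi(X)^2]\le2(B\|q\|^2+B^3)\|\varphi\|_\mu^2\le M^2\|\varphi\|_\mu^2,\qquad M^2:=2B^3v^2.
\end{equation}
With $u=h_0-\Pi_kh$, identity \eqref{eq:identity} yields
\begin{equation}\label{eq:mean}
\E D_I+\|h_0\|^2=\|h-h_0\|^2-2\langle g,u\rangle+4BQ.
\end{equation}
We bound the inner product and then the fluctuation of $D_I$.

\emph{The inner product.} Let $u_i$ be the coefficients of $u$. Then $\sum_{i\le k}u_i^2\le\|h-h_0\|_\mu^2\le B\|h-h_0\|^2$. For $i>k$, $u_i$ is the coefficient of $h_0$. By Assumption~\ref{asp:tail}, each range $2^l<i\le2^{l+1}$ contributes at most $\sqrt2B^2$ to $\sum_{i>k}\sqrt i\,u_i^2$. At most $\lceil2\log_2N\rceil$ ranges meet $i\le N^2$, and $k^{-1/2}\le r$. Thus
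\[
\sum_{i\le N^2}u_i^2/\gamma_i\le B\|h-h_0\|^2+3B^2\ell r.
\]
The part of $u$ beyond index $N^2$ has norm at most $B/\sqrt N$ in $L_2(\mu)$. We apply \eqref{eq:moment} to that part, and $2|c_iu_i|\le2B\gamma_ic_i^2+u_i^2/(2B\gamma_i)$ to the rest. This gives
\begin{equation}\label{eq:cross}
2|\langle g,u\rangle|\le2BQ+\tfrac12\|h-h_0\|^2+\tfrac32B\ell r+3B^{5/2}r.
\end{equation}

\emph{The fluctuation.} Each summand in the first line of \eqref{eq:stat} has $L_2$ norm at most $B^2+2Bv+2MB\le6B^{5/2}v$. Consider the kernel $UU'G(X,X')$, where primes denote an independent copy. Its conditional mean given the first observation is $U\sum_i\gamma_ic_i\phi_i(X)$, with second moment at most $M^2Q$. Two applications of \eqref{eq:moment} bound the second moment of the kernel by $M^4\Lambda^2$, where
\[
1\le\Lambda^2:=\sum_{i\le N^2}\gamma_i^2\le k\ell\le2N\ell/v^2.
\]
Hoeffding's variance formula bounds the variance of the corresponding $U$-statistic by $4M^2Q/N+4M^4\Lambda^2/N^2$. By Chebyshev's inequality, with probability at least $3/4$,
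\begin{align*}
|D_I-\E D_I|&\le12B^{5/2}r+16BM\sqrt{Q/N}+16BM^2\Lambda/N\\
&\le12B^{5/2}r+2BQ+48BM^2\Lambda/N
\le2BQ+148B^4\ell r.
\end{align*}
Together with \eqref{eq:mean} and \eqref{eq:cross}, this shows that
\[
\bigl|D_I+\|h_0\|^2-\|h-h_0\|^2-4BQ\bigr|\le4BQ+\tfrac12\|h-h_0\|^2+A.
\]
The claim follows from $Q\le B\|g\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Apply \eqref{eq:bernstein} to $q_j^2$ with $x=L_j/8$. With probability at least $1-2e^{-L_j/8}$, we have $|(\E_n-\E)q_j^2|\le\|q_j\|^2/2+\delta_j^2\|q_j\|_\infty^2/4$, and hence
\begin{equation}\label{eq:v}
1+\|q_j\|^2\le v_j^2\le1+3\|q_j\|^2+2\delta_j^2\|q_j\|_\infty^2.
\end{equation}
Condition on the first sample. If $j$ is retained and satisfies \eqref{eq:v}, Lemma~\ref{lem:block} applies independently to each block. By Hoeffding's inequality, more than half of the blocks satisfy \eqref{eq:sandwich}, except with probability $e^{-L_j/8}$. The median $D_j$ then satisfies it as well. The total failure probability is at most $\sum_j3e^{-L_j/8}\le\xi$.

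On the remaining event, use the lower bound in \eqref{eq:sandwich} for the selected pair and the upper bound for a retained pair $j$. This gives
\[
\|\hat h-h_0\|^2\le3\|h_j-h_0\|^2+16B^2\|\T^*q_j-h_j\|^2+4A_j.
\]
Since $N_j^{-1/2}\le\sqrt2\delta_j$, the claim for $j$ follows from \eqref{eq:v}. If $j$ is discarded, then $2v_j^2\ge N_j+1\ge\delta_j^{-2}$. By \eqref{eq:v}, the claimed bound is then at least $4B^2$ for a large enough $C$, and it holds trivially.
\end{proof}

The next lemma constructs a certificate by repeatedly approximating the part of the current error that $\T^*$ does not damp.

\begin{lemma}[Existence of certificates]\label{lem:cert}
Suppose that Assumption~\ref{asp:source} holds and $\max\{\eta_\delta,n^{-1/2}\}\le\sigma\le1$. Some $q$ of the form \eqref{eq:list} satisfies
\[
\|\T^*q-h_0\|\le5B\sigma^\beta,\qquad\|q\|\le6B\sigma^{\beta-1},\qquad\|q\|_\infty\le4B^2\sigma^{\beta-2}.
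\]
\end{lemma}

\begin{proof}
Let $\mathcal R=(\T\T^*+\sigma^2)^{-1}$ and $e_0=\mathcal R\T h_0$. Spectral calculus gives
\[
\|e_0\|\le B\sigma^{\beta-1},\qquad\|\T^*e_0-h_0\|\le B\sigma^\beta,\qquad\|\T^*\mathcal R\|\le\frac1{2\sigma},\qquad\|\T\T^*\mathcal R\|\le1.
\]
Choose $m=2^l$ with $B\sigma^{\beta-2}/2\le m<B\sigma^{\beta-2}$. Then $1\le m\le Bn\le2^{2J}$.

Suppose that $\|e_i\|\le2^{1-i}\sigma m$, which holds for $i=0$. The function $u_i=\T^*\mathcal Re_i$ has norm at most $2^{-i}m$. By the definition of $\eta_\delta$, there is $f_i\in\cF_\delta$ such that
\[
e_{i+1}:=\T u_i-2^{-i}mf_i\qquad\text{satisfies}\qquad\|e_{i+1}\|\le2^{-i}\sigma m.
\]
This continues the induction. Set $q=m\sum_{i<J}2^{-i}f_i=\sum_{i<J}(\T u_i-e_{i+1})$. Since $\|\T u_i\|\le\|e_i\|$, we have $\|q\|\le6\sigma m$. Also $\|q\|_\infty\le4Bm$. Finally, $\T^*(e_i-\T u_i)=\sigma^2u_i$, so
\[
\|\T^*(e_0-q)\|=\Bigl\|\sigma^2\sum_{i<J}u_i+\T^*e_J\Bigr\|\le2\sigma^2m+2\sigma m/n\le4B\sigma^\beta.\qedhere
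\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sieve}]
A nonempty class has $n\delta^2\ge\log n$. The weights therefore sum to at most $(J+1)(2J+1)n^{-J-1}\le1$, and a pair at level $\delta$ has $\delta_j\le C\delta\sqrt{\log n}$.

By monotonicity of the sieve and boundedness of the error, it suffices to consider dyadic $\delta$ with nonempty classes and $\eta_\delta\le1$. Take $h\in\cH_\delta$ closest to $h_0$, and take $q$ from Lemma~\ref{lem:cert} with $\sigma=\max\{\eta_\delta,\delta^{1/(1+\beta)}\}$. Since $\delta\le\sigma^{1+\beta}$,
\[
\|\T^*q-h\|\le\|h-h_0\|+C\sigma^\beta,\qquad\delta(1+\|q\|)+\delta^2\|q\|_\infty\le C\sigma^{2\beta}.
\]
Theorem~\ref{thm:oracle} gives $\|\hat h-h_0\|^2\le C\|h-h_0\|^2+C(\log n)^2\sigma^{2\beta}$, and $\sigma^\beta\le\eta_\delta^\beta+\delta^\alpha$.
\end{proof}

\section{Proofs of Section~\ref{sec:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
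\emph{Part (i).} Let $K$ be the smallest power of $2^d$ with $K\ge n^{d/(2s+2t+d)}$, and let $H$ be a Hadamard matrix of order $K$. Put $e_i=b_i/\|b_i\|_\mu$ and
\[
\Omega(x,z)=K^{-1/2}\sum_{i,j}H_{ij}e_i(x)e_j(z),\qquad\sigma=c_1K^{-t/d}.
\]
The supports are disjoint, so $|\Omega|\le C\sqrt K$. Since $t\ge d/2$, we have $\sigma|\Omega|\le1/4$ for small $c_1$. The density $1+\sigma\Omega$ has uniform marginals. Its operator fixes constants, acts as $\sigma$ times an isometry of $\operatorname{span}(b_1,\ldots,b_K)$, and vanishes on the orthogonal complement of these functions.

Let $h_\omega=\sigma^\beta b_\omega$, and give $(X,Z,Y)$ the density $1+\sigma\Omega(x,z)+y\,\T h_\omega(z)$, with $y\in\{-1,1\}$. This density is at least $1/2$. Its minimum-norm solution is $h_\omega$, with $w_0=b_\omega$. By \eqref{eq:bump}, the law belongs to $\cW(s,t)$ for small $c_1$.

The Kullback--Leibler divergence between the data laws for $\omega$ and $\omega'$ is at most
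\[
4n\|\T(h_\omega-h_{\omega'})\|^2\le n\sigma^{2+2\beta}\le c_1^2K.
\]
The Varshamov--Gilbert bound provides at least $2^{K/8}$ sign vectors at pairwise Hamming distance at least $K/8$. Their solutions are at least $c\sigma^\beta$ apart. For small $c_1$, Fano's inequality bounds the error probability of any test among them away from zero \citep[Chapter~2]{tsybakov2009}. Since $\sigma^\beta\asymp\epsilon_n(s,t)$, this proves (i).

\emph{Part (ii).} Assumption~\ref{asp:tail} follows from $s\ge d/4$. Assumption~\ref{asp:bdd} gives $|\T u|\le B$ for $\|u\|\le1$, so clipping does not increase either approximation error. At a level with $k$ basis functions, \eqref{eq:sobolev} and rounding of the coefficients give
\[
\dist(h_0,\cH_\delta)\le C(k^{-s/d}+n^{-1}),\qquad\eta_\delta\le C(k^{-t/d}+n^{-1}),\qquad\delta^2\asymp\frac{k\log n}n.
\]
Choose $k\asymp(n/\log n)^{d/(2s+2t+d)}$. Since $\beta=s/t$ and $\alpha=s/(s+t)$, each of the three terms in Corollary~\ref{cor:sieve} is $O(k^{-s/d})$. The power of the logarithm follows from $s/(2s+2t+d)\le1/4$.

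\emph{Part (iii).} At $\delta=n^{-1/4}$, the cosine sieve has $k\asymp\sqrt n/\log n$. On $\cW(s_0,t_0)$, both approximation errors in Definition~\ref{def:valid} are then $O(k^{-s_0/d})$. Hence $n^{-s_0/(4d)}$ is valid for large $n$, and Proposition~\ref{prop:dp} gives a polynomial rate.

Next, choose $\nu$ with $2s_0/d<\nu<1/2$. Given $\varepsilon>0$, choose $t$ so large that $\alpha=s/(s+t)$ satisfies
\[
\nu\alpha<\min\Bigl\{\varepsilon,\frac s{2s+2t+d}\Bigr\}.
\]
This is possible because $\nu<1/2$. Apply Lemma~\ref{lem:hidden} with this $\alpha$, $\kappa=n^{-\nu}$, and $K\asymp n^2\log n$. Then $P_0\in\cW(s,t)$. Since $\kappa K^{s_0/d}\to0$, every $P_\omega$ belongs to $\cW(s_0,t_0)$ for large $n$. The assumed rate makes the first probability in (c) tend to zero, so the second tends to one. Finally, $\kappa^\alpha/3>n^{-\varepsilon}$ for large $n$.
\end{proof}

\section{Proofs of Section~\ref{sec:inference}}

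\begin{proof}[Proof of Theorem~\ref{thm:inference}(i)]
We control the selection step, then the first-sample fits, and then the scores.

\emph{Selection.} Let $h'$ attain the minimum in $\Gamma_1$, and let $q'$ attain the minimum in $\Gamma_2$. Evaluate both inner maxima at the pair $(h',q')$. The penalties cancel, so
\[
\Gamma_1+\Gamma_2\ge|S_n(h',q')-\hat\theta_1|+|S_n(h',q')-\hat\theta_2|\ge|\hat\theta_1-\hat\theta_2|.
\]
It follows that
\begin{equation}\label{eq:select}
|\hat\theta-\hat\theta_i|\le2\max\{\Gamma_i,0\},\qquad i=1,2.
\end{equation}
By symmetry, we may assume that $h_0$ has source exponent $\alpha$.

\emph{First sample.} Let $\delta$ be the smallest point of $\Delta$ with $\delta\ge n^{-\nu}$, so that $\delta\le2n^{-\nu}$. Fix a nonrandom $h^\circ\in\cH_\delta$ with $\|h^\circ-h_0\|\le\delta$. With probability $1-O(n^{-1}\log n)$, Proposition~\ref{prop:dp} holds for both problems at all grid points in $[\delta,\bar\delta]$. We condition on a first sample in this event and take $n$ large.

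Then $\|\bar h-h_0\|\le C\bar\delta^\alpha$. Thus $h^\circ$ belongs to $\widehat\cH$, and it belongs to $\cC_{\delta'}$ at every grid point $\delta'\ge\delta$. The successive intersections remain nonempty through level $\delta$, so $\tilde h\in\cC_\delta$. The same reasoning applies to the dual problem, because $\bar\delta^{\alpha_0}=o(1/\log n)$. Consequently,
\begin{equation}\label{eq:fits}
\|\T^*(\tilde q-q_0)\|\le C\delta,\qquad
\max_{q\in\widehat\cQ}\|\T^*(q-q_0)\|\le C\bar\delta,\qquad
\pen(h^\circ)\le C\delta\bar\delta^\alpha.
\end{equation}
All members of $\widehat\cH$ and $\widehat\cQ$ are within $C/\log n$ of $h_0$ and $q_0$, respectively.

\emph{Second sample.} The moment equations give $\E S(h,q)-\theta_0=-\langle h-h_0,\T^*(q-q_0)\rangle$. For a fixed pair in $\widehat\cH\times\widehat\cQ$, the variance of $S(h,q)-S(h_0,q_0)$ is $O(1/\log^2n)$. Chebyshev's inequality gives
\[
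S_n(h,q)=\theta_0+\E_n[\psi_0]-\langle h-h_0,\T^*(q-q_0)\rangle+o_p(n^{-1/2}).
\]
Apply this to $(\bar h,\tilde q)$ and $(h^\circ,\bar q)$, and use \eqref{eq:fits}. Both $\hat\theta_1$ and $S_n(h^\circ,\bar q)$ equal
\begin{equation}\label{eq:expansion}
\theta_0+\E_n[\psi_0]+O(\delta\bar\delta^\alpha)+o_p(n^{-1/2}).
\end{equation}
For $q\in\widehat\cQ$,
\[
S_n(h^\circ,q)-S_n(h^\circ,\bar q)=\E_n\bigl[(q-\bar q)(Z)\{Y-h^\circ(X)\}\bigr].
\]
Its mean is $\langle\T^*(q-\bar q),h_0-h^\circ\rangle$, which is at most $C\delta\bar\delta$ in absolute value. Apply \eqref{eq:bernstein} with $x=n\delta(q)^2$. For sufficiently large $C_1$, the deviation from the mean is at most $\pen(q)$ for all $q\in\widehat\cQ$, except with probability $2|\Delta|/n$.

Taking $h=h^\circ$ in the definition of $\Gamma_1$ now gives
\[
\Gamma_1\le|S_n(h^\circ,\bar q)-\hat\theta_1|+C\delta\bar\delta+\pen(h^\circ)\le C\delta\bar\delta^\alpha+o_p(n^{-1/2}).
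\]
Combining this with \eqref{eq:select} and \eqref{eq:expansion} proves the claim. Every bound used is uniform over the model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}(ii)]
Let $R_1,R_2,\ldots$ be the Rademacher functions of the first coordinate. They are independent signs under $\mu$.

\emph{Sieves.} All classes are empty for $\delta<n^{-1/2}\log n$. At the remaining levels, the primal hypotheses form a fixed $1/n$-net of $\{cR_1:0\le c\le1\}$. The primal critics form a fixed $1/n$-net of the functions in $\operatorname{span}(1,R_1)$ bounded by $2B$. The only dual critic is zero, and
\[
\cQ_\delta=\{2^{-l}R_j:0\le l\le n,\ 2\le j\le e^{n\delta^2/2}\}.
\]
The cardinality bounds hold for large $n$.

\emph{Laws.} Fix a small $c_1>0$, let $\beta_0=\alpha_0/(1-\alpha_0)$, and set
\[
\delta=n^{-\nu},\qquad\tau=c_1\delta,\qquad\kappa=c_1n^{-\nu_0},\qquad\sigma=\kappa^{1-\alpha},\qquad u=R_1+R_2.
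\]
Let $m$ be the largest number of the form $2^{-l}$ with $m\le\tau^{\beta_0}$. In the first family of laws, $g=\sigma R_1$. In the second, $g=\sigma R_1+R_i/4$ with $3\le i\le3^n+2$. In both, the index $j$ ranges over $2\le j\le e^{n\delta^2/2}$. Define
\[
h_0=\kappa g/\|g\|^2,\qquad q_0=mR_j.
\]
Give $(X,Z,Y,\tilde Y)$ the density
\[
p=1+g(x)R_1(z)+\tau u(x)R_j(z)+y\{\kappa R_1(z)+\tau\langle u,h_0\rangle R_j(z)\}+\tilde y\,m\tau u(x)
\]
with respect to the uniform law on $[0,1]^{2d}\times\{-1,1\}^2$. For large $n$, it lies in $[1/2,3/2]$. The marginals of $X$ and $Z$ are uniform, and
\[
\T h=\langle1,h\rangle+\langle g,h\rangle R_1+\tau\langle u,h\rangle R_j.
\]
Thus $h_0$ and $q_0$ solve the primal and dual equations.

\emph{Membership.} We have $h_0=\T^*(\kappa R_1/\|g\|^2)$ and $q_0=\T(mR_2/\tau)$. By \eqref{eq:interp}, $h_0$ has source exponent $\alpha$ in the first family and $1/2$ in the second. In both, $q_0$ has source exponent $\alpha_0$, because $m\tau^{-\beta_0}\le1$.

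The primal closedness error is at most $C\tau+1/n$. Every dual hypothesis $q$ is orthogonal to $1$ and $R_1$, so $\|\T^*(q_0-q)\|\le C\tau$. Also $q_0\in\cQ_\delta$. In the first family $h_0=\kappa^\alpha R_1$, and in the second $\|h_0\|\le4\kappa$. For small $c_1$ and large $n$, the two families therefore lie in $\cN_n(\nu,\alpha,\alpha_0)$ and $\cN_n(\nu_0,1/2,\alpha_0)$, respectively.

\emph{Separation.} The target is $\theta_0=m\tau\langle u,h_0\rangle=m\tau\kappa\sigma/\|g\|^2$, and it is constant within each family. It equals $m\tau\kappa^\alpha$ in the first, and it is at most $16\sigma^2=o(1)$ times this value in the second. Since $\nu\beta_0\le\alpha_0$, the difference is at least $c\,n^{-\nu-\nu_0\alpha-\alpha_0}$.

\emph{Indistinguishability.} We compare both families with the density
\[
p_*=1+\sigma R_1(x)R_1(z)+y\kappa R_1(z)+\tilde y\,m\tau u(x)\ge1/2.
\]
In the first family, $p-p_*=\tau R_j(z)\{u(x)+y\langle u,h_0\rangle\}$. In the second, there is the additional term $R_i(x)R_1(z)/4$. Under the uniform law, the signs $R_i(x)$ for $i\ge3$ and $R_j(z)$ for $j\ge2$ are independent of each other and of the variables in $p_*$. Since $|\langle u,h_0\rangle|\le1$, two members $p,p'$ of the same family satisfy
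\[
0\le\int\frac{(p-p_*)(p'-p_*)}{p_*}\le\tfrac18\mathbf 1\{i=i'\}+6\tau^2\mathbf 1\{j=j'\},
\]
with the first term absent in the first family. Average the law of the $2n$ observations uniformly over either family. Its chi-square divergence from the law under $p_*$ is at most
\[
3^{-n}\Bigl(\frac98+6\tau^2\Bigr)^{2n}+\frac{e^{12n\tau^2}}{\lfloor e^{n\delta^2/2}\rfloor-1}.
\]
This tends to zero when $12c_1^2\le1/4$. The total variation distance between the two mixtures therefore tends to zero. The test that selects the target value nearer to $\hat\theta$ has error probabilities summing to at least $1-o(1)$. Under some law in one of the families, $\hat\theta$ thus misses by at least half the separation with probability at least $1/3$.
\end{proof}

\end{document}
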